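# Sequential Representation of the G-Subdifferential and the Clarke Subdifferential by Tight Subgradients in Smooth Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A subgradient is called *tight* if it is the derivative of a supporting function whose Lipschitz modulus at the point of contact equals the norm of the subgradient. We prove that in a Banach space with a Lipschitz β-smooth bump the tight subgradients alone generate the G-subdifferential, the singular G-subdifferential and the Clarke subdifferential of a lower semicontinuous function. No separate bound on ranks is then needed. The same formulae hold in an arbitrary Banach space under a fragmentability condition on the G-subgradients of the function. In β-smooth spaces, and for Fréchet subgradients in Asplund spaces, the weak\* closures in the formulae for the two G-subdifferentials can be omitted for all functions exactly when the dual ball is weak\* Fréchet–Urysohn.

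## 1. Introduction

The Clarke subdifferential $\partial_C$ and Ioffe's G-subdifferential $\partial_G$ of a lower semicontinuous function are defined through its epigraph. One usually handles them by formulae that express them as limits of elementary subgradients. Such formulae are due to Rockafellar [18], Loewen [13], Ioffe [7], Borwein and Ioffe [3] and, in Asplund spaces, Mordukhovich and Shao [14]. Later accounts are given in [8, 9].

We state our results here and leave the standard definitions to Section 2. Throughout, $X\ne\{0\}$ is a real Banach space, $B^*$ is its dual unit ball, $f:X\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous, and $x\in\operatorname{dom}f$.

Ivanov [10, Theorems 1.6 and 1.8] proved that if $X$ is β-smooth, or $X$ is Asplund and β is the Fréchet bornology $F$, then

$$
\partial_Gf(x)=\bigcup_{k>0}\mathrm{cl}^*R_k,\qquad
\partial_G^\infty f(x)=\bigcup_{k>0}\mathrm{cl}^*R^\infty_k,\qquad
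\partial_Cf(x)=\overline{\mathrm{co}}^*\Big(\bigcup_{k>0}R_k+\bigcup_{k>0}R_k^\infty\Big). \tag{1}
$$

Here, with $D^-_{\beta,k}$ denoting the β-smooth subdifferential of rank $k$,

$$
\begin{aligned}
R_k&=\{w^*\text{-}\lim p_n;\ p_n\in D^-_{\beta,k}f(x_n),\ x_n\to_fx\},\\
R_k^\infty&=\{w^*\text{-}\lim\lambda_n^{-1}p_n;\ p_n\in D^-_{\beta,\lambda_nk}f(x_n),\ x_n\to_fx,\ \lambda_n\to\infty\}.
\end{aligned}
$$

The rank is a local Lipschitz constant of the supporting function. Outside the Fréchet case it is not governed by the norm of the subgradient, so it has to be bounded separately along each sequence. The Remark in [10] regards this as apparently unavoidable in general smooth spaces. We show that it is enough to use the subgradients for which the two quantities agree.

We call $p$ a *tight β-subgradient* of $f$ at $y\in\operatorname{dom}f$, and write $p\in D^t_\beta f(y)$, if there is a function $g$, Lipschitz near $y$ and β-differentiable at $y$, such that $f-g$ has a local minimum at $y$ and

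$$
g'(y)=p,\qquad \operatorname{lip}g(y)=\|p\|.
$$

Here $\operatorname{lip}g(y)$ is the infimum of the Lipschitz constants of $g$ on neighborhoods of $y$. For $\beta=F$ the tight subgradients are exactly the Fréchet subgradients. In general even a β-smooth function may have no tight subgradient at a given point; see the end of Section 3.

The passage from G-subgradients to tight ones goes through the following notion. For a nonempty bounded $K\subset X^*$ put

$$
\sigma_K(h)=\sup_{p\in K}p(h),\qquad m_K(h)=\inf_{p\in K}p(h)=-\sigma_K(-h).
$$

A nonempty $w^*$ compact convex set $K$ *supports $f$ at $y\in\operatorname{dom}f$ on a set $D$* if

$$
f(z)\ge f(y)+m_K(z-y)\qquad\text{for all }z\in D.
$$

If this holds for some neighborhood $D$ of $y$, we say that $K$ *supports $f$ at $y$*. A point $z$ is *δ-close* to $y$ if $\|z-y\|<\delta$ and $|f(z)-f(y)|<\delta$.

**Proposition 1.1.** *Let $X$ be any Banach space, let $l>k>0$ and $\delta>0$, and let $W$ be a $w^*$ neighborhood of $p\in X^*$.*

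(i) *If $p\in\partial_{G,k}f(x)$, then some $K\subset W\cap lB^*$ supports $f$ at a point δ-close to $x$.*

(ii) *If $p\in\partial^\infty_{G,k}f(x)$, then there are $K\subset W\cap lB^*$ and $\lambda>1/\delta$ such that $\lambda K$ supports $f$ at a point δ-close to $x$.*

The proof uses finite dimensional infimal convolution, in the manner of Ioffe's theory and of [10, Proposition 1.5]. Part (ii) adapts the tilting idea of [10, Proposition 1.4].

To find tight subgradients we assume one of two conditions.

**(A)** $X$ is β-smooth.

**(B)** There is an open neighborhood $U$ of $x$ such that every bounded subset of $\{tp;\ 0\le t\le1,\ p\in\partial_Gf(y),\ y\in U\}$ lies in a β-fragmented $w^*$ compact set.

If $X$ is Asplund, (B) holds for every $f$ with $\beta=F$. In general (B) places no restriction on the space. For example, it holds with $\beta=F$ for every function on $L^\infty[0,1]$ that is Lipschitz for the $L^2$ norm, since the Clarke subgradients of such a function lie in a weakly compact set. This space is neither Asplund nor β-smooth for any β. Conditions on the range of the derivative, in place of conditions on the space, appear in differentiability theory in [12].

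The main step of the paper is the next statement.

**Proposition 1.2.** *Let $K$ support $f$ at $y$. Assume* (A)*, or assume* (B) *and $y\in U$. Then for each $\varepsilon>0$ there are a point $z$, ε-close to $y$, and*

$$
p\in D^t_\beta f(z)\cap(K+\varepsilon B^*).
$$

*Under* (A) *one can also have $p\in D^-_{\beta,\mu\|p\|+\varepsilon}f(z)$, where μ depends only on $X$ and β.*

Define

$$
\begin{aligned}
Tf(x)&=\{w^*\text{-}\lim p_n;\ p_n\in D^t_\beta f(x_n),\ x_n\to_fx\},\\
T^\infty f(x)&=\{w^*\text{-}\lim\lambda_n^{-1}p_n;\ p_n\in D^t_\beta f(x_n),\ x_n\to_fx,\ \lambda_n\to\infty\}.
\end{aligned}
$$

Let $T_kf(x)$ and $T_k^\infty f(x)$ be the subsets obtained by requiring $\limsup\|p_n\|\le k$ and $\limsup\lambda_n^{-1}\|p_n\|\le k$, respectively.

**Theorem 1.3.** *Assume* (A) *or* (B)*. Then*

$$
\partial_{G,k}f(x)=\mathrm{cl}^*T_kf(x)\quad(k\ge1),\qquad
\partial^\infty_{G,k}f(x)=\mathrm{cl}^*T^\infty_kf(x)\quad(k>0), \tag{2}
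$$

$$
\partial_Cf(x)=\overline{\mathrm{co}}^*\big(Tf(x)+T^\infty f(x)\big). \tag{3}
$$

*Under* (A) *these formulae remain true if one also requires $p_n\in D^-_{\beta,\mu\|p_n\|+1}f(x_n)$.*

The sequences in the last assertion are among those allowed in (1), so the theorem contains the nontrivial inclusions of (1). It improves (1) in three respects:

- Formula (3) uses fewer subgradients and has the form previously known for Fréchet subgradients in Asplund spaces. In particular it applies in $L^1[0,1]$.
- The equalities (2) hold rank by rank, in any equivalent norm. The corresponding inclusions (22) and (23) of [10] lose a factor μ.
- Condition (B) covers functions on spaces to which (1) does not apply.

The remaining two theorems say exactly when further simplification is possible. A topological space is *Fréchet–Urysohn* if every point in the closure of a set is the limit of a sequence from that set.

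**Theorem 1.4.** *Let $X$ be β-smooth, or let $X$ be Asplund and $\beta=F$. The following are equivalent:*

(i) *$(B^*,w^*)$ is Fréchet–Urysohn;*

(ii) *$\partial_Gf(x)=Tf(x)$ for all $f$ and $x$;*

(iii) *$\partial_G^\infty f(x)=T^\infty f(x)$ for all $f$ and $x$.*

*Condition* (i) *is also necessary and sufficient for omitting the closures, for all $f$ and $x$, in either of the first two formulae of* (1)*. If* (i) *fails, then* (ii) *fails for a Lipschitz function and* (iii) *fails for an indicator function.*

Formulae without closure are known in weakly compactly generated spaces, and counterexamples are known in particular $C(K)$ spaces; see [1, 14]. The sufficiency of (i) follows from Theorem 1.3 by a standard diagonal argument. The main content of Theorem 1.4 is its necessity.

**Theorem 1.5.** *Let $X$ be β-smooth. Formula* (3)*, with $D^t_\beta$ replaced by $D^-_\beta=\bigcup_kD^-_{\beta,k}$, holds for all $f$ and $x$ if and only if every $\beta^*$ null sequence in $X^*$ is norm null. In particular it fails whenever $X$ is not Asplund.*

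This makes precise the observation in [3] that some control of the supporting functions is needed.

**Remark.** For a smooth norm, approximately tight normals are implicit in the approximate nearest point constructions of [2, 3, 7]. For a smooth bump, [10, Lemma 2.5] compares rank and norm up to the factor μ. To our knowledge, exact tightness is new outside the Fréchet case.

For spaces with a smooth norm, the Remark in [10] proposes using smooth supporting functions with continuous $\|g'(\cdot)\|$. The argument sketched there needs these functions to form a linear space. That would force $g'$ to be norm continuous at each $y$: add a function of the class that equals the functional $-g'(y)$ near $y$. So that argument covers only the Fréchet case.

We do not claim that the function witnessing tightness is smooth away from the point of contact. Under (A), smoothness is supplied by a second supporting function with the same derivative at that point.

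Section 2 gives the definitions and proves Proposition 1.2. Section 3 proves Proposition 1.1 and Theorems 1.3, 1.4 and 1.5.

## 2. Preliminaries. Smooth and tight subdifferentials

We write $B(y,r)$ for a closed ball, $\mathrm I_S$ for the indicator function of a set $S$, and $\rho_S$ for the distance to $S$. The space $X\times\mathbb R$ carries the sum norm. The notation $x_n\to_fx$ means that $x_n\to x$ and $f(x_n)\to f(x)$. The corresponding topology on $\operatorname{dom}f$ is the *graph topology*.

A *bornology* β is an upward directed family of closed bounded symmetric sets that covers $X$ and is stable under positive multiples. The topology $\beta^*$ of uniform convergence on its members lies between the $w^*$ topology and the norm topology. The bornology $F$ consists of all closed bounded symmetric sets.

A function is *β-differentiable* at a point if it is Gâteaux differentiable there, uniformly over the directions in each member of β. It is *β-smooth* if it is β-differentiable everywhere and its derivative is norm-to-$\beta^*$ continuous. By the mean value theorem, a Gâteaux differentiable function with such a derivative is β-smooth. The space $X$ is *β-smooth* if it carries a nonzero Lipschitz β-smooth function with bounded support. In that case $B^*$ is $w^*$ sequentially compact; see [11] and [10, Section 2].

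We write $p\in D^-_{\beta,k}f(y)$ if $p=g'(y)$ for a β-smooth $g$ that is $k$-Lipschitz near $y$ and such that $f-g$ has a local minimum at $y$. In the Asplund case of (1), $D^-_{F,k}f(y)$ means instead the set of Fréchet subgradients of norm at most $k$. A Fréchet subgradient $p$ at $y$ is always tight, since it has a supporting function $p-\omega(\|\cdot-y\|)$ with $\omega\in C^1$ and $\omega(0)=\omega'(0)=0$.

A $w^*$ compact set $M$ is *β-fragmented* if it has a metric $d$ with the following two properties:

- the topology of $d$ contains the $\beta^*$ topology of $M$;
- each nonempty subset of $M$ has nonempty relatively $w^*$ open subsets of arbitrarily small $d$-diameter.

Such a set is $w^*$ sequentially compact [17]. Dual balls of Asplund spaces, and weakly compact subsets of any dual, are fragmented by the norm [15].

The lower Dini–Hadamard derivative is

$$
d^-f(y;h)=\liminf_{t\downarrow0,\ h'\to h}\frac{f(y+th')-f(y)}t.
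$$

We call $p$ a *Dini–Hadamard subgradient* at $y$ if $p\le d^-f(y;\cdot)$. All the subgradients defined above are of this kind.

**Definition 2.1** ([3]; [10, Definition 3.1]). Let $S$ be a closed subset of a Banach space and $z\in S$. Then $p\in N_{G,k}(S,z)$ if for every $\varepsilon>0$ and every finite dimensional subspace $E$ there are $u\in B(z,\varepsilon)$ and a functional $q$ such that

$$
\|(q-p)|_E\|\le\varepsilon,\qquad q(h)\le k\,d^-\rho_S(u;h)\quad(h\in E).
$$

This set is $w^*$ closed, and its elements have norm at most $k$. The sets $\partial_{G,k}f(x)$ and $\partial^\infty_{G,k}f(x)$ consist of those $p$ for which $(p,-1)$, respectively $(p,0)$, belongs to $N_{G,k}(\operatorname{epi}f,(x,f(x)))$. Their unions over $k>0$ are $\partial_Gf(x)$ and $\partial_G^\infty f(x)$. For $\partial_C$ see [4]. In every Banach space ([7]; [10, Proposition 1.7]),

$$
\partial_Cf(x)=\overline{\mathrm{co}}^*\big(\partial_Gf(x)+\partial_G^\infty f(x)\big). \tag{4}
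$$

**Lemma 2.2.** *Let $S=\operatorname{epi}f$ and $y\in\operatorname{dom}f$.*

(i) *If $p\in D^t_\beta f(y)$ and $l>\max\{\|p\|,1\}$, then $(p,-1)\le l\,d^-\rho_S((y,f(y));\cdot)$. In particular $p\in\partial_Gf(y)$.*

(ii) *If $K$ supports $f$ at $y$, then $K\cap\partial_Gf(y)\neq\emptyset$.*

**Proof.** Suppose that $g$ is $l$-Lipschitz near $y$, where $l\ge1$, and that $f-g$ has a local minimum at $y$. For small $(h,\tau)$,

$$
g(y+h)-g(y)-\tau\le l\rho_S(y+h,f(y)+\tau), \tag{5}
$$

because the left side is $l$-Lipschitz and is nonpositive at the nearby points of $S$. This gives (i).

For (ii), take $g=m_K(\cdot-y)$. By (5), the function

$$
(h,\tau)\mapsto l\rho_S(y+h,f(y)+\tau)+\big(\sigma_K(-h)+\tau\big)
$$

has a local minimum at $0$. Restrict it to a finite dimensional subspace $E\subset X\times\mathbb R$. The subgradients of the convex second summand are restrictions of functionals $(-r,1)$ with $r\in K$. For each $\varepsilon>0$, the finite dimensional fuzzy sum rule therefore gives $u$ and $q$ as in Definition 2.1, with $k=l$ and with $p$ replaced by $(r_{E,\varepsilon},-1)$ for some $r_{E,\varepsilon}\in K$. Every $w^*$ cluster point of the net $(r_{E,\varepsilon})$, as $E$ increases and $\varepsilon\downarrow0$, lies in $K\cap\partial_{G,l}f(y)$. $\square$

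We use Ekeland's principle [6] mostly in the following form. If Φ is lower semicontinuous and bounded below on a complete metric space, and $\Phi(a)<\inf\Phi+\alpha^2$, then some $b$ with $d(a,b)\le\alpha$ and $\Phi(b)\le\Phi(a)$ minimizes $\Phi+\alpha d(\cdot,b)$.

**Lemma 2.3.** *Let $K$ be a nonempty $w^*$ compact convex set, and suppose that*

$$
g(u)=\inf_z\{f(z)+\sigma_K(u-z)\}
$$

*is finite. Let $E$ be a finite dimensional subspace, and let $u\in X$ and $q\in E^*$ satisfy $q\le d^-g(u;\cdot)$ on $E$. Let $\varepsilon,\eta>0$. Then*

$$
K'=\{r\in K;\ \|r|_E-q\|\le\varepsilon\}
$$

*is nonempty, and there is $z$ such that:*

(a) *$f(z)+\sigma_K(u-z)<g(u)+\eta$;*

(b) *$K+\eta B^*$ supports $f$ at $z$ on $X$;*

(c) *$K'+\eta B^*$ supports $f$ at $z$.*

**Proof.** Let $K\subset kB^*$. We have $g(a)-g(b)\le\sigma_K(a-b)$, so $g$ is Lipschitz and $q\le\sigma_K$ on $E$. By the minimax theorem,

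$$
\sup_{e\in E}\{q(e)-\varepsilon\|e\|-\sigma_K(e-h)\}
=\min_{r\in K}\sup_{e\in E}\{r(h)+q(e)-r(e)-\varepsilon\|e\|\}
=\inf_{r\in K'}r(h).
$$

The first expression in braces is at most $k\|h\|-\varepsilon\|e\|$, and at $e=0$ it is at least $-k\|h\|$. Hence $K'\ne\emptyset$, and the first supremum may be restricted to $\|e\|\le2k\|h\|/\varepsilon$.

By compactness of the unit sphere of $E$, we have $g(u+e)\ge g(u)+q(e)-\varepsilon\|e\|$ for small $e\in E$. Also $g(u+h)\ge g(u+e)-\sigma_K(e-h)$. Consequently, for some $s>0$,

$$
g(u+h)\ge g(u)+m_{K'}(h)\qquad(\|h\|\le s).
$$

Thus the function

$$
\Phi(z,u')=f(z)+\sigma_K(u'-z)+\sigma_{K'}(u-u')
$$

has infimum $g(u)$ on $X\times B(u,s)$. Choose $0<\alpha<\min\{s,\eta\}/2$ with $\alpha^2+2k\alpha<\eta$, and $z_0$ with $\Phi(z_0,u)<g(u)+\alpha^2$. Let $(z,u')$ be the point given by Ekeland's principle for the sum metric.

Since $\|u'-u\|\le\alpha$, (a) holds. Comparing $(z,u')$ with $(z+h,u')$ gives

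$$
f(z+h)\ge f(z)+m_K(h)-\alpha\|h\|\qquad(h\in X),
$$

which proves (b). Comparing it with $(z+h,u'+h)$ gives

$$
f(z+h)\ge f(z)+m_{K'}(h)-2\alpha\|h\|\qquad(\|h\|\le s/2),
$$

which proves (c). $\square$

Suppose now that $X$ is β-smooth. The square of a Leduc function ([5]; see the proof of [10, Lemma 2.5]) is a β-smooth function Λ such that, for some $\mu\ge1$,

$$
\|w\|^2\le\Lambda(w)\le\mu\|w\|^2,\qquad 2\|w\|\le\|\Lambda'(w)\|\le2\mu\|w\|. \tag{6}
$$

Let $Y$ be the Banach space of bounded Lipschitz β-smooth functions on $X$, with norm $\max\{\|\varphi\|_\infty,\|\varphi'\|_\infty\}$. The next lemma is a form of the Deville–Godefroy–Zizler principle [5], and the proof is theirs.

**Lemma 2.4.** *Let $X$ be β-smooth and let $\Phi:X\times X\to\mathbb R\cup\{+\infty\}$ be proper and bounded below. For a dense set of pairs $(\varphi,\psi)\in Y^2$, every minimizing sequence of $\Phi(v,w)+\varphi(v)+\psi(w)$ converges.*

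**Proof.** Let $\mathcal U_j$ consist of the pairs for which, for some $\alpha>0$, the set of α-minimizers of this function has diameter less than $1/j$. The set $\mathcal U_j$ is open.

To see that it is dense, take $b\in Y$ with $0\le b\le1=b(0)$, vanishing outside $B(0,1/(5j))$. Given a pair and $c>0$, choose a $c/2$-minimizer $(v_0,w_0)$. Subtract $cb(\cdot-v_0)$ from φ and $cb(\cdot-w_0)$ from ψ. Both subtracted terms are nonzero at every $c/4$-minimizer of the new function, so the new pair is in $\mathcal U_j$. Now apply Baire's theorem. $\square$

In the next proof we choose the perturbation at a point of continuity of the norm of the resulting subgradient. Generic continuity of the norm is a familiar device in the study of monotone and usco maps; cf. [16].

**Proof of Proposition 1.2 under (A).** We may assume that $y=0$, that $f(0)=0$, that $K\subset kB^*$ supports $f$ at $0$ on $D=B(0,\rho)$, and that $\varepsilon<\rho$. We may also replace $f$ by $f+\mathrm I_D$. Put $\sigma=\sigma_K+\frac\varepsilon2\|\cdot\|$.

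*Step 1. A family of problems.* Let $n\in\mathbb N$ and $0<\tau<\varepsilon/(\mu+1)$. Let $P$ be the open ball of radius τ about $0$ in $X\times Y\times Y$, with the maximum norm. For $\pi=(u,\varphi,\psi)\in P$ put $\Psi=n\Lambda+\psi$ and

$$
J_\pi(z,v)=f(z)+\sigma(v)+\varphi(v)+\Psi(u-z-v)\quad(z,v\in D),\qquad \Gamma(\pi)=\inf J_\pi.
$$

We write $w=u-z-v$. The functions $J_\pi$ have a common domain, and on it $|J_\pi-J_{\pi'}|\le C\|\pi-\pi'\|$ for a constant $C$. Hence Γ is Lipschitz.

Since $f(z)\ge-\sigma_K(v+w-u)$, we have

$$
J_\pi(z,v)\ge\frac\varepsilon2\|v\|+n\|w\|^2-k\|w\|-(k+2)\tau
\ge\frac\varepsilon2\|v\|+\|w\|-\frac{(k+1)^2}{4n}-(k+2)\tau .
$$

Moreover,

$$
\Gamma(\pi)\le J_\pi(0,u)\le(k+\varepsilon+2)\tau,\qquad
-k\|z\|\le f(z)\le J_\pi(z,v)+k\|v\|+2\tau .
$$

We can therefore fix $n$ large and τ small so that every minimizer of every $J_\pi$, $\pi\in P$, satisfies $\|z\|,\|v\|,|f(z)|<\varepsilon$.

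*Step 2. Choice of the parameter.* Let $\mathcal G$ be the set of $\pi\in P$ for which every minimizing sequence of $J_\pi$ converges. It is a $G_\delta$ set, by the description through diameters in the proof of Lemma 2.4. It is dense, by that lemma applied for each fixed $u$ in the variables $(v,w)$. So $\mathcal G$ is a nonempty Baire space.

For $\pi\in\mathcal G$ the function $J_\pi$ has a unique minimizer $(z_\pi,v_\pi)$. If $\pi_j\to\pi$ in $\mathcal G$, the minimizers of $J_{\pi_j}$ form a minimizing sequence for $J_\pi$. Thus the minimizer depends continuously on π, and

$$
p_\pi=\Psi'(w_\pi)
$$

is $w^*$ continuous on $\mathcal G$. The function $\pi\mapsto\|p_\pi\|$ is then lower semicontinuous on $\mathcal G$, and so has a point of continuity. Fix such a point $\pi=(u,\varphi,\psi)$ and write $z,v,w,p$ for the corresponding objects.

The point $z$ is ε-close to $0$. Minimality in $v$ gives $p-\varphi'(v)\in K+\frac\varepsilon2B^*$, so $p\in K+\varepsilon B^*$. By (6), $2n\|w\|<\|p\|+\tau$, and hence Ψ is $(\mu\|p\|+\varepsilon)$-Lipschitz near $w$. Minimality in $z$ now gives $p\in D^-_{\beta,\mu\|p\|+\varepsilon}f(z)$.

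*Step 3. A second supporting function.* For small $h$ put

$$
g(h)=\Gamma(u+h,\varphi,\psi)-\Gamma(\pi).
$$

Then $g(0)=0$. Testing with $(z+h,v)$ and with $(z,v)$ gives

$$
g(h)\le f(z+h)-f(z),\qquad g(h)\le\Psi(w+h)-\Psi(w).
$$

For $h\ne0$ let $(z_h,v_h)$ be an $\|h\|^2$-minimizer of $J_{(u+h,\varphi,\psi)}$. As $h\to0$ we have $J_\pi(z_h,v_h)\to\Gamma(\pi)$, and so $w_h:=u-z_h-v_h\to w$. Also

$$
g(h)\ge\Psi(w_h+h)-\Psi(w_h)-\|h\|^2 .
$$

By the mean value theorem and the $\beta^*$ continuity of $\Psi'$, the function $g$ is β-differentiable at $0$ with $g'(0)=p$. It remains to prove that $\operatorname{lip}g(0)\le\|p\|$.

*Step 4. Tightness.* Let $c>\|p\|$. By the choice of π there is an open ball $P'\subset P$ about π such that $\|p_{\pi'}\|<c$ for all $\pi'\in P'\cap\mathcal G$. Take distinct $u_0,u_1$ in the projection of $P'$ to $X$. Put $h=u_1-u_0$ and $u_t=u_0+th$. Apply Lemma 2.4 to

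$$
\Phi(v,w)=\inf_{0\le t\le1}\{f(u_t-v-w)-ct\|h\|\}+\sigma(v)+\mathrm I_D(v)+n\Lambda(w).
$$

We obtain a pair $(\tilde\varphi,\tilde\psi)$, as near to $(\varphi,\psi)$ as we wish, with $\pi_t=(u_t,\tilde\varphi,\tilde\psi)\in P'$ for $0\le t\le1$. The infimum of $\Phi(v,w)+\tilde\varphi(v)+\tilde\psi(w)$ equals

$$
\min_{0\le t\le1}\{\Gamma(\pi_t)-ct\|h\|\}.
$$

Let this minimum be attained at $s$. In the variables $(v,w)$, each minimizing sequence of $J_{\pi_s}$ is minimizing for $\Phi+\tilde\varphi+\tilde\psi$. Therefore $\pi_s\in\mathcal G$.

Suppose that $s<1$. With $\tilde\Psi=n\Lambda+\tilde\psi$ and $s<t\le1$,

$$
c(t-s)\|h\|\le\Gamma(\pi_t)-\Gamma(\pi_s)\le\tilde\Psi(w_{\pi_s}+(t-s)h)-\tilde\Psi(w_{\pi_s}).
$$

This gives $p_{\pi_s}(h)\ge c\|h\|$, contrary to the choice of $P'$. So $s=1$, and $\Gamma(\pi_1)-\Gamma(\pi_0)\le c\|h\|$.

Letting $(\tilde\varphi,\tilde\psi)\to(\varphi,\psi)$, we see that $g$ is $c$-Lipschitz near $0$. Since $c>\|p\|$ was arbitrary, $g(\cdot-z)$ shows that $p\in D^t_\beta f(z)$. $\square$

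**Proof of Proposition 1.2 under (B).** Write $C\Subset O$ if $C+\eta B^*\subset O$ for some $\eta>0$. We shall construct the following objects:

- convex sets $O_0\supset O_1\supset\cdots$ in $X^*$;
- balls $D_n=B(y_n,2s_n)$ with $0<s_{n+1}<s_n/2$;
- sets $V_0\supset V_1\supset\cdots$, open in the graph topology, with $y_n\in V_n\subset B(y_n,s_n)$.

Once they are defined up to the index $n$, call a pair $(a,C)$ *$n$-admissible* if

1. $a\in V_n$, $C\Subset O_n$, and $C$ supports $f$ at $a$;
2. for each $j\le n$, some $C_j\Subset O_j$ supports $f$ at $a$ on $D_j$.

The construction will ensure that $y_n$ belongs to an $n$-admissible pair. Let $L_n$ be the set of all $q$ such that every $w^*$ neighborhood of $q$ contains the set $C$ of some $n$-admissible pair. The sets $L_n$ are $w^*$ compact and decreasing, and $L_n\subset\mathrm{cl}^*O_n$.

Start with $y_0=y$ and $O_0=K+\varepsilon B^*$, and fix $k$ with $O_0\subset kB^*$. Choose $s_0<\varepsilon$ so that $D_0\subset U$ and $K$ supports $f$ at $y$ on $D_0$. Let $V_0$ be the set of points $s_0$-close to $y$. Then $(y,K)$ is $0$-admissible. By (B), the set $O_0\cap\partial_Gf(U)$ lies in a $w^*$ compact set $M$ that is β-fragmented by a metric $d$. Lemma 2.2(ii) shows that $L_n\subset M$.

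*Claim. If $(a,C)$ is $n$-admissible and $\eta>0$ is small enough, then $L_n\cap(C+\eta B^*)$ is nonempty and its $w^*$ closed convex hull supports $f$ at $a$.*

Let $C$ support $f$ at $a$ on $D=B(a,\rho)$. Take η so small that

$$
C+2\eta B^*\Subset O_n,\qquad \mathrm{co}(C\cup C_j)+2\eta B^*\Subset O_j\quad(j\le n).
$$

Put $\tilde C=C+\eta B^*$ and $g(u)=\inf_{z\in D}\{f(z)+\sigma_{\tilde C}(u-z)\}$. For $z\in D$,

$$
f(z)+\sigma_{\tilde C}(u-z)\ge f(a)+\eta\|z-a\|-k\|u-a\|. \tag{7}
$$

Thus $g$ is finite and $k$-Lipschitz, $g(a)=f(a)$, and $g\le f$ on $D$.

Let $0<\|h\|\le\rho$, let $E\ni h$ be a finite dimensional subspace, and let $0<\alpha<\min\{\eta,\|h\|\}$. By the theorems of Rademacher and Fubini, there is $u\in a+E$ with $\|u-a\|\le2\|h\|$ at which $g|_{a+E}$ has a derivative $q$ satisfying

$$
q(h)\le g(a+h)-g(a)+\alpha\le f(a+h)-f(a)+\alpha .
$$

Apply Lemma 2.3 to $f+\mathrm I_D$ and $\tilde C$, with both tolerances equal to α. We get a point $z$ and the nonempty set

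$$
C'=\{r\in\tilde C;\ \|r|_E-q\|\le\alpha\}.
$$

By (7) and Lemma 2.3(a),

$$
\eta\|z-a\|\le(4k+1)\|h\|,\qquad -k\|z-a\|\le f(z)-f(a)\le(2k+1)\|h\|+k\|u-z\|.
$$

Hence, once $\|h\|$ is below a threshold independent of $E$ and α,

$$
z\in V_n,\qquad\|z-a\|\le\rho/2,\qquad|f(z)-f(a)|+k\|z-a\|\le\eta\rho/2 .
$$

For such $h$ the pair $(z,C'+\alpha B^*)$ is $n$-admissible. Condition 1 follows from Lemma 2.3(c). For condition 2, Lemma 2.3(b) shows that $C+2\eta B^*$ supports $f$ at $z$ on $D$. If $z'\in D_j\setminus D$, then $\|z'-z\|\ge\rho/2$, and therefore

$$
f(z')\ge f(a)+m_{C_j}(z'-a)\ge f(z)+m_{C_j}(z'-z)-\eta\|z'-z\|.
$$

So $\mathrm{co}(C\cup C_j)+2\eta B^*$ supports $f$ at $z$ on $D_j$.

Choose $r_{E,\alpha}\in C'$, and let $r\in\tilde C$ be a $w^*$ cluster point of this net as $E$ increases and $\alpha\downarrow0$. On $E$, each element of $C'+\alpha B^*$ is within $3\alpha$ of $r_{E,\alpha}$. Hence $r\in L_n$. Also $r(h)\le f(a+h)-f(a)$. Since such an $r$ exists for every small $h\ne0$, the Claim follows.

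*The inductive step.* By the Claim, $L_n\ne\emptyset$. Put $c_n=\sup\{\|q\|;\ q\in L_n\}$. The set $\{q;\ \|q\|>c_n-2^{-n}\}$ is $w^*$ open and meets $L_n$. By fragmentability, some point of $L_n$ has a $w^*$ closed convex $w^*$ neighborhood $W_n$ such that

$$
d\text{-}\operatorname{diam}(L_n\cap W_n)<2^{-n},\qquad\|q\|>c_n-2^{-n}\quad(q\in W_n).
$$

Take an $n$-admissible pair $(y_{n+1},C)$ with $C$ in the $w^*$ interior of $W_n$. Then $C\Subset O_n\cap W_n$. Put

$$
O_{n+1}=O_n\cap W_n\cap(\overline{\mathrm{co}}^*L_n+2^{-n}B^*).
$$

For small η, the Claim gives a set $\hat C\Subset O_{n+1}$ that supports $f$ at $y_{n+1}$. Choose $s_{n+1}<s_n/2$ so that it does so on $D_{n+1}$, and put

$$
V_{n+1}=\{a\in V_n;\ \|a-y_{n+1}\|<s_{n+1}\}.
$$

The pair $(y_{n+1},\hat C)$ is $(n+1)$-admissible.

*Passage to the limit.* Since $L_{n+1}\subset L_n\cap W_n$, the sets $L_n$ have exactly one common point $p$, and $p\in O_0$. They shrink to $p$ in $d$, hence in $\beta^*$. The topology $\beta^*$ has a local base of $w^*$ closed convex sets, so the sets $O_n$ also shrink to $p$ in $\beta^*$. Since $p\in W_n$,

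$$
O_{n+1}\subset(\|p\|+2^{1-n})B^*. \tag{8}
$$

The points $y_n$ converge to a point $z\in\bigcap_jB(y_j,s_j)$. For $n\ge j$ and $z'\in D_j$, admissibility gives

$$
f(z')\ge f(y_n)+m_{O_j}(z'-y_n).
$$

Taking $z'=z$ and using lower semicontinuity, we get $f(y_n)\to f(z)$. So $z$ is ε-close to $y$, and

$$
f(z+h)-f(z)\ge m_{O_j}(h)\qquad(\|h\|\le s_j).
$$

Define

$$
g(h)=\inf_{j\ge0}\{m_{O_j}(h)+2^{-j}(s_{j+1}-\|h\|)\}.
$$

Then $g(0)=0$. For $0<\|h\|\le s_0$, choosing $j$ with $s_{j+1}<\|h\|\le s_j$ shows that $g(h)\le f(z+h)-f(z)$.

All terms of the infimum are positive at $0$, and they have a common Lipschitz constant. Hence, for each $J$, only the terms with $j\ge J$ matter on some neighborhood of $0$. By (8), $\operatorname{lip}g(0)\le\|p\|$. On the same neighborhood,

$$
m_{O_J}(h)-2^{-J}\|h\|\le g(h)\le p(h),
$$

where the upper bound follows from $p\in\mathrm{cl}^*O_j$ on letting $j\to\infty$. As $O_J$ shrinks to $p$ in $\beta^*$, the function $g$ is β-differentiable at $0$ with derivative $p$. Thus $p\in D^t_\beta f(z)$. $\square$

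## 3. G-subdifferential and Clarke subdifferential

**Proof of Proposition 1.1.** Let $S=\operatorname{epi}f$ and $(p,-\kappa)\in N_{G,k}(S,(x,f(x)))$, where $\kappa=1$ in (i) and $\kappa=0$ in (ii). Fix a finite dimensional $E\subset X$ such that $W$ contains every $r$ with $\|(r-p)|_E\|$ sufficiently small. For $0<\varepsilon<1/6$ put

$$
K_0=\{r\in(k+\varepsilon)B^*;\ \|(r-p)|_E\|\le3\varepsilon\}.
$$

Take $u$ and $q$ from Definition 2.1 for ε and $E\times\mathbb R$. Apply Lemma 2.3 to $\mathrm I_S$ and the dual ball of radius $k$, so that $g=k\rho_S$, with $\eta=\varepsilon\min\{1,k\}$. We obtain $(y,t)\in S$ within $3\varepsilon$ of $(x,f(x))$, and a set supporting $\mathrm I_S$ at $(y,t)$. Each element $(r,-s)$ of this set satisfies $r\in K_0$ and $|s-\kappa|\le3\varepsilon$. Therefore

$$
m_{K_0}(h)\le\kappa\tau+3\varepsilon|\tau|\quad\text{for all small }(h,\tau)\text{ with }(y+h,t+\tau)\in S. \tag{9}
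$$

Since $f(y)\le t$ and $f$ is lower semicontinuous, $y$ is $\delta/2$-close to $x$ when ε is small. Write $\Delta(h)=f(y+h)-f(y)$.

(i) Taking $h=0$ and $\tau<0$ in (9) shows that $t=f(y)$. For small $h$ we then have

$$
m_{K_0}(h)\le\Delta(h)+3\varepsilon|\Delta(h)|.
$$

Indeed, this is (9) if $|\Delta(h)|$ is small, it is trivial if $\Delta(h)$ exceeds a fixed positive number, and lower semicontinuity excludes the remaining case. It follows that

$$
\Delta(h)\ge m_{K_0}(h)-6\varepsilon|m_{K_0}(h)|.
$$

So $K=K_0+6\varepsilon(k+1)B^*$ supports $f$ at $y$. For small ε it lies in $W\cap lB^*$.

(ii) Since $t\ge f(y)$, we may use (9) with $\tau=\Delta(h)^+$ when this number is small. Larger values are again trivial. Hence, on some closed ball about $0$,

$$
3\varepsilon\Delta(h)^++\sigma_{K_0}(-h)\ge0 .
$$

For $\alpha>0$ let

$$
\theta(s)=\alpha^2\log\big(1+e^{3\varepsilon s/\alpha^2}\big),\qquad\theta(+\infty)=+\infty .
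$$

Then $\theta(s)\ge3\varepsilon s^+$, $\theta(0)<\alpha^2$ and $0<\theta'<3\varepsilon$. On that ball the function $\theta(\Delta(h))+\sigma_{K_0}(-h)$ is lower semicontinuous and nonnegative, and its value at $0$ is less than $\alpha^2$. For small α, Ekeland's principle gives $h_0$ such that

$$
\|h_0\|\le\alpha,\qquad3\varepsilon\Delta(h_0)\le\alpha^2+(k+1)\alpha,
$$

and, for all small $h$,

$$
\theta(\Delta(h_0+h))\ge\theta(\Delta(h_0))+m_{K_0}(h)-\alpha\|h\|.
$$

Put $\lambda=1/\theta'(\Delta(h_0))>1/(3\varepsilon)$. Applying the increasing $C^1$ function $\theta^{-1}$, we get, for small $h$,

$$
\Delta(h_0+h)-\Delta(h_0)\ge\lambda\big(m_{K_0}(h)-2\alpha\|h\|\big).
$$

Thus $\lambda K$ supports $f$ at $y+h_0$, where $K=K_0+2\alpha B^*$. If first ε and then α are small enough, then $y+h_0$ is δ-close to $x$, $\lambda>1/\delta$, and $K\subset W\cap lB^*$. $\square$

**Lemma 3.1.** *Let $k>0$. Consider nets $y_i\to_fx$, $p_i\in D^t_\beta f(y_i)$ and $t_i>0$ such that*

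$$
t_i(p_i,-1)\xrightarrow{w^*}(p,-\kappa),\qquad\limsup t_i\max\{\|p_i\|,1\}\le k .
$$

*Then $(p,-\kappa)\in N_{G,k}(\operatorname{epi}f,(x,f(x)))$.*

**Proof.** Let $l>k$. By Lemma 2.2(i), eventually

$$
\frac kl\,t_i(p_i,-1)\le k\,d^-\rho_{\operatorname{epi}f}\big((y_i,f(y_i));\cdot\big).
$$

Since $k/l$ can be taken arbitrarily near $1$, Definition 2.1 is satisfied. $\square$

**Proof of Theorem 1.3.** Lemma 3.1 and the $w^*$ closedness of $N_{G,k}$ give the inclusions $\supset$ in (2).

Conversely, let $p$ belong to $\partial_{G,k}f(x)$ or to $\partial^\infty_{G,k}f(x)$, and let $W$ be a $w^*$ closed $w^*$ neighborhood of $p$. Proposition 1.1 gives points $y_n\to_fx$ and sets $K_n\subset W\cap(k+1/n)B^*$ such that $\lambda_nK_n$ supports $f$ at $y_n$. Here $\lambda_n=1$ in the first case and $\lambda_n>n$ in the second. Under (B) we may assume that $y_n\in U$.

Proposition 1.2 now gives $x_n\to_fx$ and $p_n\in D^t_\beta f(x_n)$ with

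$$
\lambda_n^{-1}p_n\in K_n+n^{-1}B^*.
$$

Under (A) we also have $p_n\in D^-_{\beta,\mu\|p_n\|+1}f(x_n)$.

The bounded sequence $(\lambda_n^{-1}p_n)$ has a $w^*$ convergent subsequence. Under (A) this follows from the sequential compactness of $B^*$. Under (B), Lemma 2.2(i) places a tail of the sequence in a β-fragmented compact set. The limit lies in $W\cap T_kf(x)$ in the first case and in $W\cap T_k^\infty f(x)$ in the second. This proves (2), with or without the extra requirement.

Every $w^*$ convergent sequence is bounded, so (2) gives

$$
Tf(x)\subset\partial_Gf(x)\subset\mathrm{cl}^*Tf(x),\qquad
T^\infty f(x)\subset\partial_G^\infty f(x)\subset\mathrm{cl}^*T^\infty f(x).
$$

Together with (4), this proves (3). $\square$

The following diagonal property is standard.

**Lemma 3.2.** *Let $(B^*,w^*)$ be Fréchet–Urysohn. If the sets $A_n\subset X^*$ are uniformly bounded and $p\in\bigcap_n\mathrm{cl}^*A_n$, then there are $n_j\to\infty$ and $a_j\in A_{n_j}$ with $a_j\xrightarrow{w^*}p$.*

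**Proof.** Assume that $p=0$, and fix $e\in X$ and $e^*\in X^*$ with $e^*(e)=1$. The $w^*$ closure of the bounded set

$$
\{a+e^*/n;\ n\in\mathbb N,\ a\in A_n,\ |a(e)|<1/(2n)\}
$$

contains every $e^*/n$, and hence contains $0$. Take a $w^*$ null sequence $a_j+e^*/n_j$ from this set. Its value at $e$ exceeds $1/(2n_j)$, so $n_j\to\infty$. Then $a_j\xrightarrow{w^*}0$. $\square$

**Proof of Theorem 1.4.** Assume (i), and let $p\in\partial_{G,k}f(x)$. Let $A_n$ be the set of tight subgradients of norm at most $k+1$ at points $1/n$-close to $x$. By Theorem 1.3, $p\in\mathrm{cl}^*A_n$ for every $n$, and Lemma 3.2 gives (ii).

For (iii), use instead the functionals $\lambda^{-1}q$ of norm at most $k+1$, where $\lambda>n$ and $q$ is a tight subgradient at such a point. In the β-smooth case we may restrict these sets by the extra requirement of Theorem 1.3. In the Asplund case their elements already come from Fréchet subgradients. So the closures in the first two formulae of (1) can be omitted as well.

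Now suppose that (i) fails. We construct counterexamples that remain valid when all Dini–Hadamard subgradients are allowed in the sequences. This will prove all the remaining assertions.

After a translation, there is a bounded $A\subset X^*$ with $0\in\mathrm{cl}^*A$ that contains no $w^*$ null sequence. The space $X$ is infinite dimensional; write $X=Z\oplus\mathbb R\oplus\mathbb R$. Let $A_n$ consist of the restrictions to $Z$ of those elements of $A$ whose norm on $\mathbb R\oplus\mathbb R$ is less than $1/n$. After a common scaling, $A_n\subset B_{Z^*}$. We have $0\in\mathrm{cl}^*A_n$, and

$$
\text{no sequence }a_j\in A_{n_j}\text{ with }n_j\to\infty\text{ is }w^*\text{ null}. \tag{10}
$$

The origin has a $w^*$ neighborhood base in $B_{Z^*}$ of cardinality at most the density of $Z$. We may therefore assume that each $A_n$ has at most this cardinality. By Riesz's lemma and transfinite induction, there are unit vectors $z_{n,a}\in Z$, $a\in A_n$, whose mutual distances for each fixed $n$ are at least $1/2$.

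Choose $\chi,\theta\in C^1(\mathbb R)$, supported in $[-1,1]$, such that $0\le\chi\le1$ and $\theta'\le1$, with $\chi(t)=1$ and $\theta(t)=t$ near $0$. For $a\in B_{Z^*}$ put

$$
b_a(z,t)=\chi(\|z\|)\,\theta(t+a(z)).
$$

Let $(\xi,c)$ be a Dini–Hadamard subgradient of $b_a$ at $(z,t)$. Testing the directions $(0,\pm1)$ and $(h,-a(h))$ gives

$$
c=\chi(\|z\|)\,\theta'(t+a(z)),\qquad\|\xi-ca\|\le\|\theta\|_\infty\,|\chi'(\|z\|)|.
$$

If $c\to1$, then $\chi(\|z\|)\to1$. By compactness this forces $\chi'(\|z\|)\to0$. Thus

$$
c\to1\quad\text{implies}\quad\|\xi-a\|\to0,\quad\text{uniformly in }a,z,t. \tag{11}
$$

With $r_n=4^{-n}/10$, define on $Z\oplus\mathbb R$

$$
f_0(z,t)=\sum_n\sum_{a\in A_n}r_n\,b_a\Big(\frac{z-4^{-n}z_{n,a}}{r_n},\frac t{r_n}\Big).
$$

The summands have a common Lipschitz constant. Their supports are disjoint and form a locally finite family away from the origin. Hence $f_0$ is Lipschitz. Also $f_0(0,t)=0$ for all $t$. Near $(4^{-n}z_{n,a},0)$ the function $f_0$ is affine with derivative $(a,1)$.

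No sequence $(\xi_j,c_j)$ of Dini–Hadamard subgradients of $f_0$, taken at points tending to $0$, converges $w^*$ to $(0,1)$. Indeed, $c_j=0$ at the origin and outside the supports. So the points would eventually lie in supports with indices $(n_j,a_j)$, where $n_j\to\infty$. Then (11) would contradict (10).

Put $f_1(z,t,s)=f_0(z,t)$. Lemma 3.1 gives $(0,1,0)\in\partial_Gf_1(0)$. By the last paragraph, this functional is not the $w^*$ limit of any sequence of Dini–Hadamard subgradients of $f_1$ at points tending to $0$.

Finally put $f_2=\mathrm I_{\operatorname{epi}f_0}$. For every $\lambda>0$, the functional $\lambda(a,1,-1)$ is a tight subgradient of $f_2$ at $(4^{-n}z_{n,a},0,0)$, with a linear supporting function. Lemma 3.1 gives $(0,1,-1)\in\partial_G^\infty f_2(0)$.

Let $(q,-s)$, with $s>0$, be a Dini–Hadamard subgradient of $f_2$. It is taken at a boundary point $(y,f_0(y))$ of the epigraph. Testing the directions $(h,d^-f_0(y;h))$ shows that $q/s$ is a Dini–Hadamard subgradient of $f_0$ at $y$. So no sequence of positive multiples of subgradients of $f_2$, taken at points tending to $0$, converges $w^*$ to $(0,1,-1)$. $\square$

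**Proof of Theorem 1.5.** Suppose that every $\beta^*$ null sequence is norm null. Then every β-smooth function has a norm continuous derivative. Hence $D^-_\beta f\subset D^t_\beta f$, and the modified formula follows from (3) and the last assertion of Theorem 1.3. In this case $X$ has a $C^1$ bump, and so it is Asplund [5].

Conversely, let $(a_j)$ be $\beta^*$ null but not norm null. Write $X=\mathbb R\oplus\mathbb R\oplus Z$, with coordinates $(s,t,z)$. After changing $(a_j)$ by a norm null sequence, we may assume that each $a_j$ vanishes on $\mathbb R\oplus\mathbb R$. After passing to a subsequence, normalizing and changing signs, we may also assume that

$$
\|a_j|_Z\|=1,\qquad\|(a_j+a_{j+1})|_Z\|\ge1 .
$$

A convex combination of $a_j$ and $a_{j+1}$ with smaller weight γ then has norm on $Z$ at least $\max\{\gamma,1-2\gamma\}\ge1/3$. Running through these segments, we obtain a bounded $C^1$ curve $a:[1,\infty)\to X^*$ with bounded derivative such that $\|a(\tau)|_Z\|\ge1/3$, and $a(\tau)\to0$ in $\beta^*$ as $\tau\to\infty$.

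For small $z\in Z\setminus\{0\}$ put

$$
\tau(z)=\log\log\frac1{\Lambda(z)},\qquad\Theta(z)=\langle a(\tau(z)),z\rangle,
$$

and let $\Theta(0)=0$. By (6), $\|z\|\,\|\tau'(z)\|\to0$ as $z\to0$. Therefore $\Theta'(z)-a(\tau(z))|_Z\to0$ in norm. The Gâteaux derivative of Θ at $0$ is $0$. It follows that $(s,t,z)\mapsto\Theta(z)$ is Lipschitz and β-smooth for small $\|z\|$.

At every sufficiently small $z\in Z$ we have

$$
\limsup_{z'\to z}\frac{\Theta(z')-\Theta(z)}{\|z'-z\|}>\frac14. \tag{12}
$$

For $z\neq0$ this follows from the estimate of $\Theta'$. For $z=0$ it follows because, by (6), the oscillation of τ on the sphere of radius $r$ tends to $0$ with $r$.

By (12) and Ekeland's principle, $\sup_{B(z,r)}\Theta\ge\Theta(z)+r/5$ for small $z$ and $r$, the ball being taken in $Z$. Otherwise $\Theta-\frac29\|\cdot-\bar z\|$ would have a local maximum at some interior point $\bar z$ of this ball.

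For a small $r_0>0$ consider the closed set

$$
S=\{(s,t,z);\ \|z\|\le r_0,\ s^2t\le\Theta(z)\}.
$$

Let $e=(0,1,0)$, and let $e^*$ be the coordinate functional $t$. The function $n^2(s^2t-\Theta(z))$ is nonpositive on $S$. It vanishes at $x_n=(1/n,0,0)$ and has derivative $e^*$ there. Multiplying it by a smooth cutoff equal to $1$ near $x_n$, we get $e^*\in D^-_\beta\mathrm I_S(x_n)$. Also $0\in D^-_\beta\mathrm I_S(0)$. So $e^*$ belongs to the right side of the modified formula for $f=\mathrm I_S$ at $0$.

On the other hand, let $(s,t,z)\in S$ be near $0$ and let $r>0$ be small. There is $z'$ with $\|z'-z\|\le6s^2r$ and $\Theta(z')\ge\Theta(z)+s^2r$. Then $(s,t+r,z')\in S$, so

$$
\rho_S\big((s,t,z)+re\big)\le6s^2r .
$$

Hence $e$ lies in the Clarke tangent cone to $S$ at $0$. Since $e^*(e)=1$, we conclude that $e^*\notin\partial_C\mathrm I_S(0)$. $\square$

The same construction shows that tightness is a real restriction. The function $(s,t,z)\mapsto-\Theta(z)$ is β-smooth near $0$, and its derivative at $0$ is $0$. By (12), it has no tight subgradient there.
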